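# Exact Risk of Nearest Neighbor Pattern Classification with Selective Sampling on the Line

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The *nearest neighbor rule* labels a point by copying the label of the closest sample. When labels are noisy it copies the noise too, and Cover and Hart [2] determined the cost. Suppose there are two classes, and a point $x$ receives the label 1 with probability $\eta(x)$. With independent and identically distributed (iid) samples from $\mu$, the probability of error tends to $\int 2\eta(1-\eta)\,d\mu$. This is at most twice the Bayes risk $R^*$, and the factor 2 cannot be improved.

The usual remedies alter either the rule or the stored data. A vote among three neighbors lowers the factor to about $1.316$; see Chapter 5 of Devroye et al. [4]. Wilson [13] deletes samples that their neighbors outvote. Kontorovich and Weiss [10] and Kontorovich et al. [9] apply the rule to a pruned or relabeled sample.

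*Selective sampling* alters only where the samples are taken. Joseph, Abu Bakr and Lugo [8] draw $\kappa(n)$ candidates at step $n$ and keep the one with the largest *non-modal count*, which measures how much the labels of its Voronoi neighbors disagree. They prove convergence for noiseless labels and leave the noisy case open.

What has been learned about noise since then is discouraging. Dasgupta [3] shows that natural querying strategies can make nearest neighbor methods inconsistent, and explains how to modify them. Goetz and Tewari [7] construct a sampler on $[0,1]$ that drives the risk of the nearest neighbor rule to $1-R^*$, by crowding the correctly labeled samples until their cells are negligible. We know of no exact noisy risk for a disagreement-driven nearest neighbor sampler, even in one dimension.

This paper asks whether the non-modal count amplifies noise or suppresses it. The heuristic cannot tell a wrong label from a class boundary, so one might expect it to do harm. We show that on the real line it does the opposite. If $\kappa(n)\to\infty$ subexponentially, then for every nonatomic $\mu$ and every measurable $\eta$, the risk of the unmodified nearest neighbor rule converges almost surely to

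$$
R=\int\frac{\sin 2\pi\eta}{2\pi(1-2\eta)}\,d\mu
=\int\frac12\prod_{j=1}^{\infty}\left(1-\frac{(1-2\eta)^2}{j^2}\right)d\mu .
$$

Keeping only the first factor of this product gives the Cover–Hart limit. Selective sampling supplies all the others, and the Cover–Hart inequality becomes

$$
R^*\le R\le \frac4\pi R^* .
$$

The constant $4/\pi\approx1.273$ is sharp. We also find the limit for any countable set of classes, under the growth condition of [8]. It obeys the same inequality, and it never exceeds the limiting risk of the *three* nearest neighbors rule with iid samples.

Our process is a relative of the interval splittings with choice studied by Maillard and Paquette [11, 12], in which the choice depends on lengths rather than labels. Passing to continuous time and following the interval around a tagged point are standard devices there and in fragmentation theory [1].

We fix the setting in §2. In §3 we prove the limit theorem and the inequality, and then treat very small and very large candidate pools. Open problems are collected in §4.

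## 2 Preliminaries

Let $\mu$ be a nonatomic Borel probability measure on $\mathbb R$, and let $Y$ be a countable set of labels. For each $x$, let $p(x)=(p_y(x))_{y\in Y}$ be a probability vector, measurable in $x$. When $Y=\{0,1\}$ we write $\eta=p_1$.

Given labeled samples $Z_n=\{z_1,\dots,z_n\}$, the *prediction* $\zeta_n(x)$ is the label of the sample nearest to $x$. Its risk and the Bayes risk are

$$
R_n=\int\bigl(1-p_{\zeta_n(x)}(x)\bigr)\,d\mu(x),\qquad R^*=\int\bigl(1-\max_y p_y(x)\bigr)\,d\mu(x).
$$

Following [8], a sample $v\in Z$ is a *Voronoi neighbor* of $x$ if some point $c$ satisfies $|x-c|<|v-c|\le|s-c|$ for all $s\in Z$. The *non-modal count* $\Phi(x,Z)$ is the number of Voronoi neighbors of $x$, minus the frequency of their most common label. Step $n$ of the process $\mathcal S(\kappa,\Phi)$ is as follows.

1. Draw $\kappa(n)$ independent candidates from $\mu$.
2. Let $z_n$ be a candidate maximizing $\Phi(\cdot,Z_{n-1})$, with ties broken uniformly.
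3. Draw the label of $z_n$ from $p(z_n)$, using fresh randomness.

Only the last step differs from [8]. Call $\kappa$ *admissible* if $\sum_n c^{\kappa(n)}=\infty$ for every $0<c\le1$. This is the hypothesis of [8], and it allows $\kappa$ to tend to infinity slowly. Call $\kappa$ *subexponential* if it satisfies the much weaker condition $\liminf_n n^{-1}\ln\kappa(n)=0$.

We will use Lévy's form of a classical lemma [6, §4.3].

**Conditional Borel–Cantelli Lemma.** *Let $(E_n)$ be events adapted to a filtration $(\mathcal F_n)$. Almost surely, infinitely many $E_n$ occur if and only if $\sum_n\Pr[E_{n+1}\mid\mathcal F_n]=\infty$.*

### 2.1 The heuristic on the line

The samples cut the line into open intervals, which we call *gaps*. The Voronoi neighbors of $x$ are exactly the endpoints of its gap. To certify them, take $c$ to be the midpoint of the gap, or $c=x$ if the gap is unbounded. Conversely, suppose a sample $s$ lies strictly between $x$ and $v$. Any $c$ with $|v-c|\le|s-c|$ is on the same side of $s$ as $v$, so $|x-c|>|v-c|$.

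A gap is *mixed* if it has two endpoints with different labels, and *pure* otherwise. It is a *$y$-gap* if it has two endpoints, both labeled $y$. Thus $\Phi$ is 1 on mixed gaps and 0 on pure gaps. On a pure gap, $\zeta_n$ equals the endpoint label, and this is the only property of $\zeta_n$ we will need.

These notions depend only on order. The quantile function of $\mu$ is strictly increasing and carries Lebesgue measure on $(0,1)$ to $\mu$. We therefore assume from now on that $\mu$ is uniform on $(0,1)$. The points 0 and 1 do not count as endpoints.

Let $q_n<1$ be the total length of the mixed gaps of $Z_n$. Then

$$
\Pr[z_{n+1}\text{ lies in a pure gap}\mid\text{the past}]=(1-q_n)^{\kappa(n+1)}. \tag{1}
$$

The conditional density of $z_{n+1}$ is constant on the union of the pure gaps. On the mixed gaps it is larger by the factor

$$
r_n=\frac{1-(1-q_n)^{\kappa(n+1)}}{q_n(1-q_n)^{\kappa(n+1)-1}}=\sum_{i=0}^{\kappa(n+1)-1}(1-q_n)^{-i}\ \ge\ \kappa(n+1). \tag{2}
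$$

When $q_n=0$, we define $r_n$ by the sum.

## 3 Non-modal count under noise

We first describe the limit. For a probability vector $p$ and an integer $k\ge1$, put

$$
\sigma_k=\sum_y\frac{p_y}{k+2p_y}.
$$

Since $1/(k+2)\le\sigma_k<1/k$, there is a unique positive sequence $(w_k)_{k\ge 1}$ such that

$$
w_{k+1}=(1-\sigma_k)w_k,\qquad kw_k\to1. \tag{3}
$$

Define

$$
\nu_y(p)=\sum_{k=1}^\infty\frac{2p_y^2\,w_k}{k+2p_y},\qquad
\rho(p)=\sum_y\nu_y(p)(1-p_y),\qquad
R=\int\rho(p(x))\,d\mu(x). \tag{4}
$$

The vector $\nu(p(x))$ will play the part of the limiting distribution of the prediction at $x$.

### 3.1 A change of clock

Selective sampling splits gaps in the same way as iid sampling, but in a different order. We build both from one source of randomness.

Let $\Pi$ be a Poisson process of unit intensity on $(0,1)\times(0,\infty)$. Call the coordinates of a point its *position* and its *level*, and give a point at position $u$ an independent label from $p(u)$. The points of level at most $a$ cut $(0,1)$ into gaps. Let $G(x,a)$ be the gap containing $x$; we ignore the countably many $x$ that are positions of points.

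As $a$ increases, the gaps split and form a binary tree. A gap $G$ exists over an interval of levels $[b_G,d_G)$. Over the nodes of the tree, the variables $|G|(d_G-b_G)$ are standard exponential, the relative positions of the splits are uniform, and all are independent.

Now traverse this tree in continuous *time*, starting with the single current gap $(0,1)$. When a gap $G$ becomes current, it receives a counter set to $b_G$. Between the $n$th split and the next, the counters of pure gaps rise at speed 1 and those of mixed gaps at speed $r_n$. When the counter of $G$ reaches $d_G$, replace $G$ by its children.

By memorylessness, the next gap to split is chosen with probability proportional to its length times its speed, and it splits at a uniform point. By (2), the successive splitting points and their labels have the law of $\mathcal S(\kappa,\Phi)$. We use this realization throughout, and write $T_n$ for the time of the $n$th split.

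Let $P_x(a)$ be the measure of the set of levels $a'\le a$ at which $G(x,a')$ is pure. For $r\ge1$, let

$$
C_x^r(a)=P_x(a)+\frac{a-P_x(a)}r .
$$

Given $r\ge 1$ and $0<\theta<1$, define $E_y(x,t)$ to be the event that some $y$-gap $G\ni x$ of the tree satisfies

$$
C^r_x(b_G)<\theta t\quad\text{and}\quad P_x(d_G)>t .
$$

These events depend on $\Pi$ but not on $\kappa$. They are disjoint for different $y$, because at most one $G\ni x$ has $P_x(b_G)<t<P_x(d_G)$.

**Lemma 1.** *Suppose $T_n\to\infty$ and $r_n\ge r$ for all $n\ge n_0$. If $E_y(x,t)$ occurs and $T_{n_0}+\theta t\le T_n\le t$, then $\zeta_n(x)=y$.*

*Proof.* The counter of the current gap around $x$ is a continuous function of time. It crosses pure levels at speed 1, and after time $T_{n_0}$ it crosses mixed levels at speed at least $r$. Hence $G$ becomes current by time $T_{n_0}+C_x^r(b_G)<T_n$. It is not split before time $P_x(d_G)>T_n$. ∎

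**Lemma 2.** *Almost surely, if infinitely many pure gaps are split then $T_n\to\infty$. Infinitely many pure gaps are split almost surely if $\kappa$ is admissible, or if $|Y|=2$ and $\kappa$ is subexponential.*

*Proof.* Pure gaps split at total rate at most 1, so the expected number of such splits by time $t$ is at most $t$. This proves the first claim.

For the second, work on the event that there is a last pure split. By (1) and the Conditional Borel–Cantelli Lemma, it suffices to show that $\sum_n(1-q_n)^{\kappa(n+1)}$ diverges almost surely on this event. After the last pure split, $1-q_n$ is positive and nondecreasing. This settles the admissible case.

With two labels, a mixed gap has exactly one mixed child. So the number of mixed gaps is eventually a constant $M\ge1$. Whenever there are $M$ mixed gaps, the next sample has conditional probability at least $1/(2M)$ of landing in a pure gap or in the middle half of a longest mixed gap. In the latter case,

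$$
q_{n+1}\le\Bigl(1-\frac1{4M}\Bigr)q_n .
$$

Apply the strong law for bounded martingale differences, once for each $M$. It shows that $q_n$ almost surely decays exponentially on our event. If $\kappa$ is subexponential, then $\kappa(n+1)q_n\to0$ along a subsequence, and the series diverges. ∎

### 3.2 The homogeneous model

Fix a probability vector $p$, and discard labels of probability zero. Let $\Pi^*$ be a Poisson process of unit intensity on $\mathbb R\times(0,\infty)$, with iid labels from $p$. We follow the gaps containing the origin, and write $P$ and $C^r$ for $P_0$ and $C_0^r$. The law of $\Pi^*$ is invariant under the scalings $(u,a)\mapsto(tu,a/t)$.

**Lemma 3.** *In $\Pi^*$, the probability that some $y$-gap $G\ni0$ satisfies $P(b_G)<1<P(d_G)$ is $\nu_y(p)$. Moreover, $\sum_y\nu_y(p)=1$.*

*Proof.* Denote the probability in question by $\tilde\nu_y$.

List the points of level at most 1 to the right of the origin, in order of position. Their levels are iid uniform, and the right endpoint of $G(0,a)$ is the first of them with level at most $a$. As $a$ decreases from 1, this endpoint therefore changes at levels $U_1,U_1U_2,\dots$, where the $U_i$ are iid uniform. Each change brings a fresh label. The left side behaves in the same way, independently.

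Let $\xi_s,\xi'_s$ be the two endpoint labels at level $e^{-s}$. We have shown that these are independent stationary Markov chains, each resampled from $p$ at rate 1. Put

$$
V=P(1)=\int_0^\infty e^{-s}\,\mathbf 1\{\xi_s=\xi'_s\}\,ds .
$$

(Occupation variables of this kind are studied in general by Dietz et al. [5].) The two chains meet almost surely, so $V>0$. Since $P(a)$ is nondecreasing and has the law of $aV$, it tends to infinity almost surely.

It follows that the intervals $(P(b_G),P(d_G))$, over pure $G\ni0$, cover all but countably many $t>0$. By scaling, $\tilde\nu_y$ is unchanged if the threshold 1 is replaced by any $t$. Fubini's theorem then gives $\sum_y\tilde\nu_y=1$. Averaging over $t\in(1,e)$ with weight $dt/t$, substituting $t=P(a)$, and scaling again, we also obtain

$$
\tilde\nu_y=\mathbb E\int_0^\infty\mathbf 1\{G(0,a)\text{ is a $y$-gap},\ 1<P(a)<e\}\frac{da}{P(a)}
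=\mathbb E\left[\frac{\mathbf 1\{\xi_0=\xi_0'=y\}}V\right]. \tag{5}
$$

To evaluate this, define for $z\ge0$

$$
g_y(z)=\mathbb E\bigl[(1+zV)^{-2}\mid\xi_0=y\bigr],\qquad g=\sum_yp_yg_y .
$$

Condition on $(\xi_0,\xi'_0)=(y,y')$. Let $S$ be the first resampling time of either chain, so that $U=e^{-S}$ has density $2u$ on $(0,1)$. Then

$$
V=(1-U)\mathbf 1\{y=y'\}+UV',
$$

where $V'$ is independent of $U$. Either label is equally likely to be the one retained, so $\mathbb E(1+zV')^{-2}=(g_y+g_{y'})/2$. The elementary Feynman parameter integral

$$
\int_0^1\frac{2u\,du}{((1-u)A+uB)^3}=\frac1{AB^2}\qquad(A,B>0) \tag{6}
$$

now yields

$$
\mathbb E\bigl[(1+zV)^{-3}\mid \xi_0=y,\ \xi'_0=y'\bigr]=\frac{g_y(z)+g_{y'}(z)}{2(1+z\mathbf 1\{y=y'\})}. \tag{7}
$$

Differentiating the definition of $g_y$ gives $zg_y'+2g_y=2\,\mathbb E[(1+zV)^{-3}\mid\xi_0=y]$. Averaging (7) over $y'$ turns this into

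$$
zg_y'=g-g_y-\frac{2p_yz}{1+z}\,g_y . \tag{8}
$$

For $k\ge1$, let

$$
I_{y,k}=\int_0^\infty \frac{g_y(z)}{(1+z)^{k}}\,dz,\qquad J_k=\sum_yp_yI_{y,k}.
$$

Since $1/V=2\int_0^\infty(1+zV)^{-3}dz$, equations (5) and (7) give $\tilde\nu_y=2p_y^2I_{y,1}$. In particular, every $I_{y,k}$ is finite.

Multiply (8) by $(1+z)^{-k}$ and integrate by parts. The boundary terms vanish, because $g_y(z)\to0$ as $z\to\infty$. We get

$$
-I_{y,k}+k(I_{y,k}-I_{y,k+1})=J_k-I_{y,k}-2p_y(I_{y,k}-I_{y,k+1}).
$$

Thus $J_k$ is finite, and

$$
I_{y,k}-I_{y,k+1}=\frac{J_k}{k+2p_y}. \tag{9}
$$

Averaging (9) with weights $p_y$ gives $J_k-J_{k+1}=\sigma_kJ_k$. Also $kJ_k\to g(0)=1$, since $g$ is bounded and continuous. By (3), $J_k=w_k$. Finally $I_{y,k}\to0$, so summing (9) over $k$ gives $\tilde\nu_y=\nu_y(p)$. ∎

### 3.3 Convergence of the risk

Let $\nu_y^{r,\theta}(p)$ be the probability of $E_y(0,1)$ in the homogeneous model. By Lemma 3, it increases to $\nu_y(p)$ as $r\uparrow\infty$ and $\theta\uparrow1$. The next lemma carries the homogeneous model over to an arbitrary measurable $p(\cdot)$. Put $t_j=j^4$.

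**Lemma 4.** *Fix $r$, $\theta$ and measurable functions $h_y:(0,1)\to[0,1]$. Almost surely,*

$$
\liminf_{j\to\infty}\int_0^1\sum_yh_y(x)\mathbf 1\{E_y(x,t_j)\}\,dx\ \ge\ \int_0^1\sum_yh_y(x)\,\nu_y^{r,\theta}(p(x))\,dx .
$$

*Proof.* Write $W_j$ for the integral on the left. Let $\mathcal G_j$ be generated by the labeled points of $\Pi$ of level at most $j^2$.

Split $W_j$ into its contributions from the gaps $G$ at level $j^2$. Given $\mathcal G_j$, these are independent, and the contribution of $G$ lies in $[0,|G|]$. Hence

$$
\mathbb E\bigl(W_j-\mathbb E[W_j\mid\mathcal G_j]\bigr)^2\le\mathbb E\sum_G|G|^2=\int_0^1\mathbb E|G(x,j^2)|\,dx\le\frac2{j^2}.
$$

So $W_j-\mathbb E[W_j\mid\mathcal G_j]\to0$ almost surely. By Fubini's theorem and Fatou's lemma, it remains to show that for every $y$ and almost every $x$,

$$
\liminf_j\Pr[E_y(x,t_j)\mid\mathcal G_j]\ge\nu_y^{r,\theta}(p(x))\quad\text{almost surely.} \tag{10}
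$$

Let $x$ be a Lebesgue point of every $p_y$. Since $\|p(u)-p(x)\|_1=2\sum_y(p_y(x)-p_y(u))^+$, dominated convergence shows that for each $L>0$,

$$
\Delta_j=t_j\int_{|u-x|\le L/t_j}\|p(u)-p(x)\|_1\,du\longrightarrow0 .
$$

Rescale $\Pi$ by $(u,a)\mapsto(t_j(u-x),a/t_j)$, and compare it on the box $[-L,L]\times(0,L]$ with the model $\Pi^*$ for the vector $p(x)$. The probability that a point revealed by $\mathcal G_j$ falls in the box is at most $2L/j^2$. Almost surely, then, none does for large $j$.

For such $j$, conditionally on $\mathcal G_j$, the rescaled process on the box is a labeled Poisson process. Its intensity is within $2L/j^2+L\Delta_j$ of that of $\Pi^*$ in $L^1$. The two processes can therefore be coupled to agree on the box with conditional probability tending to 1.

For $\gamma>0$, let $E^*$ be the event that both of the following hold in $\Pi^*$:

- the endpoints of $G(0,\gamma)$ lie in $(-L,L)$;
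- some $y$-gap $G\ni0$ has $\gamma<b_G<d_G<L$, $\ C^r(b_G)<\theta-\gamma$, and $P(d_G)>1+\gamma$.

Suppose $E^*$ occurs and the processes agree on the box. Then their gaps around the origin agree at all levels in $[\gamma,L]$. Their functions $P$ and $C^r$ thus differ by at most $\gamma$ there, and so $E_y(x,t_j)$ occurs.

The left side of (10) is therefore at least $\Pr[E^*]$. Letting $L\to\infty$ and then $\gamma\to0$ along sequences proves (10). ∎

We can now prove the main theorem.

**Theorem 5.** *Let the samples be generated by $\mathcal S(\kappa,\Phi)$ with $\kappa(n)\to\infty$. Suppose that $\kappa$ is admissible, or that $|Y|=2$ and $\kappa$ is subexponential. Then $R_n\to R$ almost surely, where $R$ is given by (4).*

*Proof.* By Lemma 2, $T_n\to\infty$. Fix $\theta<1$, and fix $r$ such that $\kappa(n)\ge r$ for all $n\ge n_0$. For large $n$, choose $j$ with $t_{j-1}<T_n\le t_j$. Since $t_{j-1}/t_j\to1$, eventually $T_{n_0}+\theta t_j\le T_n$. By (2) and Lemma 1,

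$$
R_n\ge\int\sum_y(1-p_y(x))\mathbf 1\{E_y(x,t_j)\}\,dx,\qquad
1-R_n\ge\int\sum_yp_y(x)\mathbf 1\{E_y(x,t_j)\}\,dx .
$$

Apply Lemma 4 to both integrals. As $\nu_y^{r,\theta}\le\nu_y$ and $\sum_y\nu_y=1$, almost surely

$$
\limsup_n|R_n-R|\le\int_0^1\Bigl(1-\sum_y\nu_y^{r,\theta}(p(x))\Bigr)dx. \tag{11}
$$

So far we have not used $\kappa(n)\to\infty$. It allows us to let $r\to\infty$ as well as $\theta\to1$, and the right side then tends to zero by dominated convergence. ∎

**Corollary.** *If $Y=\{0,1\}$ and $\kappa(n)\to\infty$ is subexponential, then almost surely*

$$
R_n\longrightarrow\int\frac{\sin2\pi\eta(x)}{2\pi(1-2\eta(x))}\,d\mu(x),
$$

*where the integrand is $1/2$ when $\eta(x)=1/2$.*

*Proof.* Put $\delta=1-2\eta$. Direct calculation gives

$$
1-\sigma_k=\frac{k(k+1)}{(k+1)^2-\delta^2},\qquad\text{so}\qquad
\frac{kw_k}{(k+1)w_{k+1}}=1-\frac{\delta^2}{(k+1)^2}.
$$

Hence $w_1=\prod_{j\ge2}(1-\delta^2/j^2)$. Both labels have $p_y(1-p_y)=\eta(1-\eta)$, so the series for $\rho$ telescopes:

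$$
\rho=2\eta(1-\eta)\sum_k\sigma_kw_k=2\eta(1-\eta)\,w_1=\frac12\prod_{j\ge1}\Bigl(1-\frac{\delta^2}{j^2}\Bigr).
$$

By Euler's product this equals $\sin(\pi\delta)/(2\pi\delta)$, and $\sin\pi\delta=\sin2\pi\eta$. ∎

*Remark 1.* For small $\eta$, the limit is $\eta+2\eta^2+O(\eta^3)$. With iid samples, one neighbor gives $2\eta-2\eta^2$ and three neighbors give $\eta+3\eta^2+O(\eta^3)$. The improvement does not come from cleaner data. If $\eta<1/2$ is constant, a fraction $\eta$ of the stored labels is still wrong, and $\zeta_n$ reproduces every one of them. But a wrong label creates mixed gaps on both sides, and the samples they attract usually shrink its cell.

### 3.4 The constant $4/\pi$

Let $\rho_3(p)$ be the risk of predicting by a plurality vote of three independent labels from $p$, with ties broken uniformly. The classical limiting risk of the three nearest neighbors rule under iid sampling is $\int\rho_3(p(x))\,d\mu(x)$.

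**Theorem 6.** *For every probability vector $p$ on a countable set,*

$$
1-\max_yp_y\ \le\ \rho(p)\ \le\ \min\Bigl\{\rho_3(p),\ \frac4\pi\bigl(1-\max_yp_y\bigr)\Bigr\}.
$$

*The constant $4/\pi$ is attained at $p=(3/4,1/4)$. Also $\rho(p)<\rho_3(p)$ unless $p$ is uniform on its support.*

*Proof.* The lower bound holds because $\nu$ is a probability vector. For the upper bounds we write $\nu$ as a mixture. Put

$$
\tau_k=\sum_y\frac{2p_y^2}{k+2p_y}=1-k\sigma_k,\qquad \nu^{(k)}_y=\frac{2p_y^2}{\tau_k(k+2p_y)} .
$$

Then $\nu=\sum_kw_k\tau_k\nu^{(k)}$. By (3), $kw_{k+1}=(k-1+\tau_k)w_k$, so $\sum_{j\le k}w_j\tau_j=kw_{k+1}$.

Call $\sum_y\lambda_yp_y$ the *accuracy* of a probability vector $\lambda$. Let $A_k$ be the accuracy of $\nu^{(k)}$, and consider the weighted averages

$$
\alpha_k=\frac1{kw_{k+1}}\sum_{j\le k}w_j\tau_jA_j .
$$

They converge to $1-\rho(p)$.

*Comparison with three neighbors.* The difference between the accuracies of $\lambda$ and $\lambda'$ is

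$$
\frac12\sum_{y,y'}(\lambda_y\lambda'_{y'}-\lambda_{y'}\lambda'_y)(p_y-p_{y'}).
$$

It is nonnegative if the ratios $\lambda_y/\lambda'_y$ are ordered like the $p_y$. For $k>1$, the function $(1+2x)/(k+2x)$ is strictly increasing. Hence $A_k\ge A_1$, strictly unless $p$ is uniform on its support. In particular, $\alpha_k\ge\alpha_1=A_1$.

The vote of three returns $y$ with probability $\lambda_y=p_y(D+p_y)$, where $D=1-\sum_yp_y^2$. So $\lambda_y/\nu^{(1)}_y$ is proportional to $D/p_y+2p_y+1+2D$. For $p_y>p_{y'}$ we have

$$
\Bigl(\frac D{p_y}+2p_y\Bigr)-\Bigl(\frac D{p_{y'}}+2p_{y'}\Bigr)=(p_y-p_{y'})\Bigl(2-\frac D{p_yp_{y'}}\Bigr)\le0,
$$

because $D\ge2p_yp_{y'}$. Thus $A_1\ge1-\rho_3(p)$, which proves both claims about $\rho_3$.

*Two classes.* From now on let $m=\max_yp_y$ and $\varepsilon=1-m$; we may assume $\varepsilon>0$. With two classes, put $v=1-4\varepsilon\in[-1,1]$. Euler's product for the cosine gives

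$$
\sin2\pi\varepsilon=\cos(\pi v/2)\le1-v^2=8\varepsilon(1-2\varepsilon).
$$

By the formula in the Corollary, $\rho\le4\varepsilon/\pi$, with equality at $\varepsilon=1/4$.

*Merging classes.* For general $p$, fix a label of probability $m$ and call the others *minor*. Define

$$
\varphi_{k,\beta}(x)=\frac{x^2(\beta-x)}{k+2x}.
$$

The definition of $\alpha_k$ gives $(k-1+\tau_k)\alpha_k=(k-1)\alpha_{k-1}+\tau_kA_k$, with $\alpha_0=0$. So $\alpha_k$ is the unique zero of the strictly increasing function

$$
\beta\longmapsto(k-1)(\beta-\alpha_{k-1})+2\sum_y\varphi_{k,\beta}(p_y). \tag{12}
$$

For $x,x'\ge0$, with $s=x+x'$ and $u=xx'$, partial fractions give

$$
\varphi_{k,\beta}(s)-\varphi_{k,\beta}(x)-\varphi_{k,\beta}(x')
=u\left[\frac{k(k+2\beta)(k+s)}{(k+2s)(k^2+2ks+4u)}-1\right]. \tag{13}
$$

Since $4u\le s^2$, this is nonnegative whenever $2\beta\ge3s+2s^2$.

*The case $\varepsilon\le0.32$.* Let $(\beta_k)$ be the sequence $(\alpha_k)$ belonging to the two-class vector $(m,\varepsilon)$. Then

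$$
2\beta_k\ge2\beta_1=2-2m\varepsilon(1+4m\varepsilon)>1.18>3\varepsilon+2\varepsilon^2 .
$$

Apply (13) repeatedly, passing to a limit if there are infinitely many labels. This gives

$$
\sum_{y\text{ minor}}\varphi_{k,\beta_k}(p_y)\le\varphi_{k,\beta_k}(\varepsilon).
$$

If $\alpha_{k-1}\ge\beta_{k-1}$, the function (12) is therefore nonpositive at $\beta_k$, and so $\alpha_k\ge\beta_k$. By induction, $\rho(p)\le\rho((m,\varepsilon))\le4\varepsilon/\pi$.

*The case $\varepsilon>0.32$.* Since $14/11<4/\pi$, it suffices to show that $\alpha_1\ge\beta$, where $\beta=m-3\varepsilon/11$. Put

$$
h(x)=\frac{x(\beta-x)}{1+2x},\qquad H=\frac{3m^2}{11(1+2m)} .
$$

By (12) with $k=1$, the required inequality is

$$
\sum_{y\text{ minor}}p_y\,h(p_y)\le\varepsilon H. \tag{14}
$$

First, $h(\varepsilon)\le H$. After clearing denominators, this says $\varepsilon(1-2\varepsilon)(3-2\varepsilon)\le3/11$. The left side equals $0.271872$ at $\varepsilon=0.32$, decreases on $[0.32,0.5]$, and is nonpositive on $[0.5,1]$.

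Second, $h(x)\le H$ for $0\le x\le\varepsilon/2$. This says that

$$
F(x)=11(1+2m)x^2-(22m^2+8m-3)x+3m^2\ge0 .
$$

If $m\le3/5$, then $22m^2+8m-3\le m(22m+3)$ and $(22m+3)^2\le132(1+2m)$. So $F(x)\ge0$ by the inequality of arithmetic and geometric means. If $m>3/5$, then $F'(\varepsilon/2)=14+3m-44m^2<0$, so $F$ decreases on $[0,\varepsilon/2]$. Writing $m=2/3+v$ with $v>-1/15$, we find

$$
4F(\varepsilon/2)=\tfrac19+\tfrac23v+83v^2+66v^3\ge\bigl(v+\tfrac13\bigr)^2\ge0 .
$$

Now (14) is immediate unless some minor probability $x$ has $h(x)>H$. In that case $x>\varepsilon/2$, and the other minor probabilities total $x'=\varepsilon-x<\varepsilon/2$. The function $h$ is concave, since $1+2\beta>0$, and $h(x)$ exceeds all its values on $[0,\varepsilon/2]$. So $h$ increases on that interval, and the left side of (14) is at most $\varphi_{1,\beta}(x)+\varphi_{1,\beta}(x')$.

By (13) with $s=\varepsilon$, this last sum is a convex function of $u=xx'\in[0,\varepsilon^2/4]$. Its values at the two ends are $\varepsilon h(\varepsilon)$ and $\varepsilon h(\varepsilon/2)$, both at most $\varepsilon H$. This proves (14). ∎

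**Corollary.** *Under the hypotheses of Theorem 5, almost surely $R^*\le\lim_nR_n\le(4/\pi)R^*$. No smaller constant holds for all distributions.*

### 3.5 The number of candidates

In this subsection $Y=\{0,1\}$. We first show that a large fixed pool already comes close to the limit.

**Proposition 7.** *Let $\kappa$ be subexponential, with $\kappa(n)\ge r\ge2$ for all large $n$. Then almost surely*

$$
\limsup_n|R_n-R|\le\frac{8(2+\ln r)}{r-1}\,R^* .
$$

*Proof.* We bound the integrand of (11), working in the homogeneous model. It is the probability that the gap with $P(b_G)<1<P(d_G)$ has $C^r(b_G)\ge\theta$.

By the proof of Lemma 3, the levels $b_G$ of the gaps containing the origin form a Poisson process of intensity $2\,da/a$. Given such a level at $a$, the variable $P(a)$ still has the law of $aV$, since an extra resampling preserves stationarity. A first moment bound gives

$$
\begin{aligned}
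1-\sum_y\nu_y^{r,\theta}
&\le2\int_0^\infty\Pr\Bigl[aV<1,\ a\Bigl(V+\frac{1-V}r\Bigr)\ge\theta\Bigr]\frac{da}a\\
&=2\ln\frac1\theta+2\,\mathbb E\ln\Bigl(1+\frac{1-V}{rV}\Bigr)\\
&=2\ln\frac1\theta+2\int_{r-1}^\infty\mathbb E\Bigl[\frac{1-V}{1+vV}\Bigr]\frac{dv}{1+v}.
\end{aligned} \tag{15}
$$

If $\eta\in\{0,1\}$, then $V=1$ and the last term vanishes. Otherwise, averaging (8) with weights $p_y$ gives

$$
\mathbb E[V(1+zV)^{-3}]=-\frac{g'}2=\frac{p_0^2g_0+p_1^2g_1}{1+z}.
$$

Subtracting this from the average of (7), we get

$$
\mathbb E[(1-V)(1+zV)^{-3}]=\eta(1-\eta)(g_0+g_1).
$$

Adding the two equations (8) gives $\bigl(z(g_0+g_1)\bigr)'=2g/(1+z)$, so $z(g_0+g_1)\le2w_1\le2$. Hence $g_0+g_1\le2\min(1,1/z)$.

By (6) with $A=1+vV$ and $B=1$, we have $(1+vV)^{-1}\le\frac2v\int_0^v(1+zV)^{-3}dz$. For $v\ge1$ it follows that

$$
\mathbb E\Bigl[\frac{1-V}{1+vV}\Bigr]\le4\eta(1-\eta)\frac{1+\ln v}v .
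$$

The last term of (15) is thus at most $8\eta(1-\eta)(2+\ln r)/(r-1)$. Integrate over $x$, use $\int\eta(1-\eta)\,d\mu\le R^*$, and let $\theta\to1$. ∎

At the other extreme, the subexponential condition cannot be weakened.

**Proposition 8.** *Suppose $\kappa$ is not subexponential and $R^*>0$. Then almost surely only finitely many samples land in pure gaps. If in addition $\eta$ is a constant other than $1/2$, then $R_n$ almost surely converges to a limit different from $R$.*

*Proof.* Choose $c>0$ with $\kappa(n)\ge e^{cn}$ for large $n$. Every mixed gap of the tree begins a single line of mixed descendants, each of which is one part of a uniform split of its parent. For uniform $U$,

$$
\mathbb E\ln\min(U,1-U)=-1-\ln2>-2 .
$$

By the strong law, almost surely, in each of these countably many lines the $i$th descendant has length at least $e^{-2i}$ for all large $i$.

Suppose infinitely many pure gaps are split. Then $T_n\to\infty$ by Lemma 2, so every point of $\Pi$ eventually becomes a sample. Fix an integer $M>4/c$. As $R^*>0$, there are $M$ disjoint intervals that each almost surely contain points of both labels. At some step, therefore, there are at least $M$ mixed gaps.

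By step $n$, one of their $M$ lines has been split at most $n/M$ times. Hence $q_n\ge e^{-2n/M}\ge e^{-cn/2}$ for large $n$. The probabilities (1) are then summable, contrary to the Conditional Borel–Cantelli Lemma. This proves the first claim.

By the proof of Lemma 2, $q_n\to0$. So $\zeta_n$ converges almost everywhere to a step function. Its jumps are the limit points of the mixed lines present after the last pure split, of which there is at least one.

Now let $\eta$ be a constant other than $1/2$. Condition on the positions and labels in any fixed finite rooted subtree. The limit points of the lines starting at its mixed leaves are independent. They are also nonatomic, since at each split a given point stays in the closure of the mixed child with probability at most $\max(\eta,1-\eta)<1$.

The risk of the resulting step function is affine in these points, with coefficients $\pm(1-2\eta)\ne0$. If the subtree has a mixed leaf, this risk equals $R$ with probability zero. There are only countably many finite subtrees, so the second claim follows. ∎

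## 4 Conclusion

On the line, the Voronoi non-modal count heuristic of [8] suppresses label noise without any voting or editing. We computed its limiting risk for every nonatomic input distribution and every measurable label distribution (§3.3). This risk is at most $4/\pi$ times the Bayes risk, and at most that of three neighbors with iid samples (§3.4). With two classes and $\kappa(n)\to\infty$, the formula holds for all such distributions exactly when $\kappa$ is subexponential (§3.5).

Three questions remain open.

1. What happens in $\mathbb R^d$ for $d\ge2$? Our change of clock uses the fact that a sample affects only the gap in which it lands, and this fails in the plane.
2. Does $R_n$ converge for each constant $\kappa\ge2$? Proposition 7 confines its limit points. An exact answer requires control of the feedback between $q_n$ and $r_n$ in (2).
3. What is the limit for the other variant in [8], which takes the non-modal count over the $K$ nearest samples? In particular, does its worst-case ratio to the Bayes risk tend to 1 as $K\to\infty$?
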